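\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hi}{\mathrm{H}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\nr}[1]{\Vert #1\Vert}

\title{Optimal remainders in the sensitivity analysis of variational inequalities with smooth convex constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

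\begin{document}
\maketitle

\begin{abstract}
Adly and Bourdin derived from twice epi-differentiability the expansion $y(t)=y(0)+ty'(0)+o(t)$ for the solution of a strongly convex program with smooth constraints. We determine how far the remainder can be improved. We consider strongly monotone variational inequalities in a Hilbert space, with a smooth operator and a convex constraint $F(t,x)\in K$ satisfying Slater's condition, where $K$ is a finite-dimensional closed convex cone. If $K$ is polyhedral, each term of the expansion costs two derivatives of $F$ in the worst case, and the optimal exponent is a staircase function of the smoothness. Precisely, for $k\geq1$, the class $C^{2k}$ gives an expansion of order $k$, the class $C^{2k,\delta}$ gives the optimal remainder $O(t^{k+\delta})$, and the class $C^{2k+1,1}$ does not give an expansion of order $k+1$. For every nonpolyhedral $K$, even the remainder $O(t^2)$ fails for some quadratic $F$. For the semidefinite cone of size $n\geq2$, with $F$ of class $C^{2,1}$ and $\nabla_tF(0,y(0))=0$, the optimal remainder is $O(t^{1+1/(2^n-1)})$. As an application, the same exponent is shown to be optimal for the first-order expansion of the metric projection onto spectrahedra of size $n+1$.
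\end{abstract}

\tableofcontents

\section{Introduction}
Throughout, $\Hi$ is a real Hilbert space and $\E$ is a Euclidean space. Both scalar products are written $\ps{\cdot}{\cdot}$ and both norms $\nr{\cdot}$. The parameter $t$ is nonnegative, and all expansions are one-sided, as $t\to0^+$.

\subsection{Context of the paper}
Adly and Bourdin \cite{AB} extended twice epi-differentiability to convex functions that depend on a parameter. This allowed them to differentiate the solution of a variational inequality in which all the data move. Their main application \cite[Section~5.3]{AB} concerns the minimizer $y(t)$ of a smooth strongly convex function over
$$C(t):=\{x \mid F(t,x)\in K\},$$
where $K=\R^d_-$ and $F$ is of class $C^2$ with convex components. Under a Slater-type condition, and assuming that $\nabla_tF(0,y(0))=0$ and $y(0)\in C(t)$, they obtain
\begin{equation}\label{eqAB}
y(t)=y(0)+ty'(0)+o(t),
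\end{equation}
where $y'(0)$ solves another convex program. Neither unique multipliers nor strict complementarity are required. Since the difference quotient $(y(t)-y(0))/t$ again solves a variational inequality with moving data, one may hope to iterate the argument. This raises two questions: how small is the remainder in \eqref{eqAB}, and what does each further term cost?

\medskip

The first-order theory is well understood. Abstract criteria for differentiability are given in \cite{CW,Wa}. For nonlinear programs, \eqref{eqAB} is known without the two assumptions on $y(0)$ \cite{AC,De,Sh88}, and it may fail for $C^{1,1}$ constraints \cite{ANV} (see also \cite{Sh94}). Semidefinite constraints are covered by the theory of second-order regular sets \cite{BCS,BS}.

\medskip

The higher-order results that we know require more than Slater's condition. With independent active gradients and strict complementarity, $C^{k+1}$ data give a $C^k$ solution \cite{Fi}, and a constant rank condition gives a piecewise smooth one \cite{RD}. Without such conditions, Robinson's two-parameter example \cite{Ro} is not even locally Lipschitz. We refer to \cite{MAC} for a recent account. For semialgebraic data, a Lipschitz solution map is semismooth of some unspecified positive order \cite{BDL}. Chen, Ma and Sun \cite{CMS} showed that no single order works for the projections onto all affine slices of semidefinite cones.

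\subsection{Contributions of the paper}
We prove three lower bounds and the matching upper bounds. The standing assumptions are strong monotonicity, convexity and Slater's condition (see Section~\ref{secsetting}). In the following summary the operator is smooth.

\medskip

\emph{Polyhedral cones} (Theorems~\ref{thmpoly} and \ref{thmstair}). An expansion of order $k\geq1$ exists as soon as $F$ is of class $C^{2k}$. For $0<\delta\leq1$, the largest $\rho$ such that $y$ always agrees with a polynomial up to $O(t^\rho)$ is
$$\rho=k+\delta\quad\text{for }F\in C^{2k,\delta},\qquad\qquad \rho=k+1\quad\text{for }F\in C^{2k+1,\delta}.$$
Thus the remainder in \eqref{eqAB} is $O(t^2)$ for $C^{2,1}$ constraints, nothing more is gained up to and including $C^{3,1}$, and the second-order term appears at $C^4$. The lower bounds need only two constraints in $\R^3$.

\medskip

\emph{Nonpolyhedral cones} (Theorem~\ref{thmnonpoly}). For every nonpolyhedral closed convex cone with nonempty interior, there is a quadratic $F$ for which \eqref{eqAB} holds but its remainder is not $O(t^2)$.

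\medskip

\emph{Semidefinite cones} (Theorems~\ref{thmsdplow} and \ref{thmsdp}). For matrices of size $n\geq2$, with $F$ of class $C^{2,1}$ and $\nabla_tF(0,y(0))=0$, the remainder in \eqref{eqAB} is $O(t^{p_n})$, where
$$p_n:=1+\frac1{2^n-1},$$
and this exponent is attained.

\medskip

Each of these lower bounds is the projection of a half-line onto a fixed convex set, so it satisfies all the hypotheses of \cite[Section~5.3]{AB}, with $K$ in place of $\R^d_-$. The upper bounds hold in a Hilbert space and for operators that need not be gradients.

\medskip

Several ingredients come from earlier work. The quotient of two small quantities in Theorem~\ref{thmstair} is the mechanism of Robinson's example \cite{Ro}. That an unsolvable linearized problem rules out Lipschitz behavior is explained in \cite[Chapter~4]{BS}, and our semidefinite example for $n=2$ is built on the $t^{2/3}$ example of \cite[Example~4.54]{BS}. We also use Mirkil's theorem \cite{Mi}, and Sturm's error bound together with his chain of squarings \cite{St}. To our knowledge, the staircase law, Theorem~\ref{thmnonpoly} and the optimal exponents $p_n$ are new.

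\subsection{Applications and additional comments}
Theorem~\ref{thmspec} states that the metric projection onto any nonempty spectrahedron $C$ of size $n+1\geq3$ satisfies, at each fixed point $x$,
$$\proj_C(x+h)=\proj_C(x)+\proj_C'(x;h)+O(\nr{h}^{p_n}),$$
and that $p_n$ is optimal. For the exponential cone, no exponent larger than $1$ is valid (Example~\ref{exexp}). We also show that the assumption $\nabla_tF(0,y(0))=0$ can be dropped from \eqref{eqAB} exactly when $K$ is polyhedral (Proposition~\ref{propH4}).

\subsection{Organization of the paper}
Section~\ref{secrecalls} collects known tools and Section~\ref{secsetting} fixes the setting. The main results are proved in Section~\ref{secmain}. Section~\ref{secappl} deals with metric projections, and Section~\ref{seccomments} discusses the assumptions and the scope of the results.

\section{Recalls on convex analysis and error bounds}\label{secrecalls}
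We write $a\lesssim b$ when $a\leq Mb$ for all small $t>0$, with a constant $M$ independent of $t$. We write $a\asymp b$ when $a\lesssim b\lesssim a$. A map is of class $C^{r,\delta}$ if it is of class $C^r$ and its $r$-th derivative is locally $\delta$-H\"older.

\subsection{Basics of convex analysis}\label{secbasics}
Let $B:\Hi\to\Hi$ be Lipschitz and strongly monotone, and let $g$ be proper, convex and lower semi-continuous. Then $\prox_{B,g}:=(B+\partial g)^{-1}$ is single-valued, everywhere defined and Lipschitz (see \cite[Section~2.4]{AB}). We write $\prox_g$ when $B$ is the identity.

A family $(g_t)_{t>0}$ \emph{M-converges} to $g$ if two conditions hold for every $w$: one has $\liminf g_t(w_t)\geq g(w)$ whenever $w_t\rightharpoonup w$ along a sequence $t\to0$, and $\limsup g_t(w_t)\leq g(w)$ for some $w_t\to w$. In finite dimension this is epi-convergence. The limit of a family of convex functions is convex and lower semi-continuous.

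If $(t,\xi)\mapsto\Theta_t(\xi)$ is a real-valued semialgebraic function in finite dimension, then $(\Theta_t)$ epi-converges to an extended-real-valued function. Indeed, the distance from a fixed point to the epigraph of $\Theta_t$ is semialgebraic in $t$, so it has a limit in $[0,+\infty]$ \cite[Chapter~2]{BCR}. The inner and outer limits of the epigraphs therefore coincide.

Finally we recall \emph{Mirkil's theorem} \cite{Mi}: if a closed convex cone $K\subset\E$ is not polyhedral, then $T(K)$ fails to be closed for some linear surjection $T:\E\to\R^2$.

\subsection{Sturm's error bound}
Let $\Sy^n$ be the space of symmetric $n\times n$ matrices, and let $\Sy^n_+$ and $\Sy^n_-$ be its two semidefinite cones. The next lemma is essentially in \cite{St}. We include the proof because the two residuals must be kept apart.

\begin{lemma}\label{lemsturm}
Let $\M\subset\Sy^n$ be an affine subspace such that $Z:=\M\cap\Sy^n_+$ is nonempty, and let $r$ be the maximal rank in $Z$. Let $Y\in\Sy^n_+$ have rank $\rho\geq0$ and satisfy $\ps{Y}{\cdot}=0$ on $\M$. Then, on each bounded subset of $\Sy^n_+$, there is a constant $M$ such that
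$$\dist(X,Z)\leq M\big(\dist(X,\M)+\ps{Y}{X}^{1/2}\big)^{2^{r+\rho-n}}.$$
If $Z=\{0\}$, then also $\nr{X}\leq M\dist(X,\M)$ on $\Sy^n_+$.
\end{lemma}

\begin{proof}
The last assertion follows from homogeneity and compactness. We prove the first one by induction on $n$, the case $n=0$ being trivial. Put $\varepsilon:=\dist(X,\M)$.

Suppose that $Y\neq0$. Let $S'\simeq\Sy^{n-\rho}$ be the space of matrices with range in $\ker Y$; it contains $Z$. Let $X'\in S'$ be the compression of $X$ to $\ker Y$. Since $X\succeq0$ is bounded, $\nr{X-X'}\leq M\ps{Y}{X}^{1/2}$. By linear algebra, $\dist(X',\M\cap S')\leq M\dist(X',\M)$. The induction hypothesis in $S'$, with $0$ in place of $Y$, gives the result.

Suppose that $Y=0$ and $r=n$. Take $X_0\in Z$ and $c>0$ with $cX_0\succeq I$. Then $(\proj_\M(X)+c\varepsilon X_0)/(1+c\varepsilon)$ belongs to $Z$ and is at distance $O(\varepsilon)$ from $X$.

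Suppose that $Y=0$ and $r<n$. Separating $\M$ from the positive definite matrices gives a nonzero $Y'\succeq0$ with $\ps{Y'}{\cdot}=0$ on $\M$. Since $\ps{Y'}{X}=O(\varepsilon)$, the first case yields $\dist(X,Z)=O(\varepsilon^{2^{r-n}})$.
\end{proof}

\section{Setting and objective}\label{secsetting}
Let $K\subset\E$ be a closed convex cone with nonempty interior and let $K^\circ$ be its polar cone. The following assumptions are in force in the whole paper.
\begin{enumerate}
\item[(H1)] $A:\R_+\times\Hi\to\Hi$ is of class $C^1$, and $A(t,\cdot)$ is Lipschitz and $\alpha$-strongly monotone, uniformly in $t$.
\item[(H2)] $F:\R_+\times\Hi\to\E$ is of class $C^2$, and $\ps{\lambda}{F(t,\cdot)}$ is convex for all $\lambda\in K^\circ$ and $t\geq0$.
\item[(H3)] $F(0,\hat x)\in\inte K$ for some $\hat x\in\Hi$.
\end{enumerate}
For small $t$, the set $C(t)$ is nonempty, closed and convex. Our objective is to expand the unique $y(t)\in C(t)$ such that
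$$\forall x\in C(t),\quad \ps{A(t,y(t))}{x-y(t)}\geq0.$$
The next assumption, taken from \cite{AB}, is used only where it is mentioned.
\begin{enumerate}
\item[(H4)] $\nabla_tF(0,y(0))=0$.
\end{enumerate}

\begin{definition}[Projection problem]
The data form a \emph{projection problem} if $\Hi$ is finite-dimensional, $F$ does not depend on $t$, and $A(t,x)=x-x_0-th$ for some $x_0,h\in\Hi$. In that case $y(t)=\proj_C(x_0+th)$ for a fixed set $C$.
\end{definition}

\begin{remark}
A projection problem satisfies (H4), and $y(0)\in C(t)$ for all $t$. For each unit normal $\lambda$ to $K$ at $F(y(0))$, we have $\ps{\nabla F(y(0))^*\lambda}{\hat x-y(0)}\leq\ps{\lambda}{F(\hat x)}\leq-c$, with $c>0$ independent of $\lambda$. Hence the qualification condition of \cite[Section~5.3]{AB} holds as well.
\end{remark}

\begin{lemma}\label{lemkkt}
We have $y(t)\to y(0)$. Moreover, for small $t$, there are uniformly bounded multipliers $\lambda(t)\in K^\circ$ such that
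$$A(t,y(t))+\nabla_xF(t,y(t))^*\lambda(t)=0,\qquad\ps{\lambda(t)}{F(t,y(t))}=0.$$
\end{lemma}

\begin{proof}
For $x\in C(t)$ we have $\alpha\nr{y(t)-x}^2\leq\ps{A(t,x)}{x-y(t)}$. Taking $x=\hat x$ shows that $y(t)$ is bounded. Let $y(t)\rightharpoonup y^*$ along a sequence $t\to0$. For $\lambda\in K^\circ$,
$$0\geq\ps{\lambda}{F(t,y^*)+\nabla_xF(t,y^*)(y(t)-y^*)}\to\ps{\lambda}{F(0,y^*)},$$
so $y^*\in C(0)$. For $0<\varepsilon<1$, the point $x_\varepsilon:=(1-\varepsilon)y(0)+\varepsilon\hat x$ satisfies $F(0,x_\varepsilon)\in\inte K$. It thus belongs to $C(t)$ for small $t$, and
$$\alpha\limsup\nr{y(t)-x_\varepsilon}^2\leq\ps{A(0,x_\varepsilon)}{x_\varepsilon-y^*}.$$
The right-hand side has a nonpositive limit as $\varepsilon\to0$, which proves the continuity. Multipliers exist by Slater's condition \cite[Chapter~3]{BS}. They are bounded because, for some $c>0$, convexity gives $c\nr{\lambda(t)}\leq-\ps{\lambda(t)}{F(t,\hat x)}\leq\ps{A(t,y(t))}{\hat x-y(t)}$.
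\end{proof}

\section{Main results}\label{secmain}

\subsection{Polyhedral cones and the staircase law}
The first theorem gives the improvements of \eqref{eqAB} that are possible. The second one shows that they are optimal.

\begin{theorem}\label{thmpoly}
Let $K$ be polyhedral and let $k\geq1$.
\begin{enumerate}
\item[{\rm(i)}] If $A$ is of class $C^k$ and $F$ is of class $C^{2k}$, then $y(t)=P(t)+o(t^k)$ for an $\Hi$-valued polynomial $P$ of degree at most $k$.
\item[{\rm(ii)}] If $A$ is of class $C^{k,\delta}$ and $F$ is of class $C^{2k,\delta}$, with $0<\delta\leq1$, then $y(t)=P(t)+O(t^{k+\delta})$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmstair}
Let $K=\R^2_-$, $\Hi=\R^3$ and $k\geq1$.
\begin{enumerate}
\item[{\rm(i)}] For $0<\delta<1$, there is a projection problem with $F$ of class $C^{2k,\delta}$ such that no polynomial $P$ satisfies $y(t)=P(t)+o(t^{k+\delta})$.
\item[{\rm(ii)}] There is a projection problem with $F$ of class $C^{2k+1,1}$ such that no polynomial $P$ satisfies $y(t)=P(t)+o(t^{k+1})$.
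\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thmstair}]
Put $b(s):=0$ for $s\leq0$. For $s>0$, take
$$q:=k,\ \ b(s):=s^{2q+\delta}\ \text{ in case (i)},\qquad q:=k+1,\ \ b(s):=s^{2q}\sin(\ln s)\ \text{ in case (ii)}.$$
Then $b$ has the announced regularity. On $[0,1]$ we have $|b(s)|\leq s^{2q}$ and $|b'(s)|\leq(2q+1)s^{2q-1}$. Let $\chi\in C_c^\infty(\R^2)$ be equal to $1$ near the origin, and define
$$g(s,u):=\varepsilon\chi(s,u)\Big(s^qu-\frac\varepsilon3b(s)\Big),\qquad F_\pm(s,u,z):=s^2+u^2-z\pm g(s,u).$$
Fix $\varepsilon>0$ so small that $\nabla g$ is $2$-Lipschitz and $(q+1)\varepsilon^2\leq\frac12$. Then $F_+$ and $F_-$ are convex, and $(0,0,1)$ is a Slater point. Let $y(t)$ be the projection of $(t,0,-1)$ onto $C=\{F_+\leq0,\ F_-\leq0\}$.

For small $s>0$, set
$$u:=\frac{\varepsilon b(s)}{3s^q},\qquad z:=s^2+u^2,\qquad \mu:=-\frac{(3+2z)u}{(1+z)\varepsilon s^q},$$
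$$t(s):=s+(1+z)\big(2s+\mu\,\partial_sg(s,u)\big).$$
Both constraints are active at $(s,u,z)$, and $|\mu|\leq1$. The numbers $\lambda_\pm:=(1+z)(1\pm\mu)/2$ are therefore nonnegative, and they satisfy
$$(s,u,z)-(t(s),0,-1)+\lambda_+\nabla F_+(s,u,z)+\lambda_-\nabla F_-(s,u,z)=0.$$
Hence $y(t(s))=(s,u,z)$. Since $|\partial_sg(s,u)|\leq(q+1)\varepsilon^2s^{2q-1}\leq s/2$, we have $2s\leq t(s)\leq4s$ for small $s$.

In case (i), the second coordinate of $y$ is comparable to $t^{k+\delta}$ along $t=t(s)$. No polynomial behaves in this way. In case (ii), it equals $\frac\varepsilon3s^{k+1}\sin(\ln s)$. It vanishes along a sequence $t\to0$, so an expansion of order $k+1$ would reduce to $o(t^{k+1})$. This is false along the sequence where $\sin(\ln s)=1$.
\end{proof}

\begin{remark}
Take $q=k$ and compare $b=0$ with $b(s)=s^{2k}$ on $\R$. The two maps $F$ are of class $C^\infty$ and have the same derivatives at $y(0)$ up to order $2k-1$, but the coefficients of $t^k$ in $y$ differ. Any general formula for this coefficient must therefore involve derivatives of $F$ of order $2k$.
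\end{remark}

The proof of Theorem~\ref{thmpoly} rests on a gap between consecutive integer powers of $t$.

\begin{lemma}\label{lemgap}
Let $b_i:\R\to\R$ and $c_i:\R\to\Hi$ be finitely many polynomials, and let $\zeta(t)$ be the minimizer of $x\mapsto\max_i(b_i(t)+\ps{c_i(t)}{x})+\frac12\nr{x}^2$. For each integer $j\geq0$ there are $\kappa,M>0$ such that, for every small $t>0$,
$$\nr{\zeta(t)}\leq Mt^{j+1}\qquad\text{or}\qquad\nr{\zeta(t)}\geq\kappa t^j.$$
The same alternative holds for the distance from $0$ to the convex hull of the $c_i(t)$.
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $-\zeta(t)$ is a convex combination of affinely independent vectors $c_i(t)$, $i\in J$, whose indices are active at $\zeta(t)$. Fix $i_0\in J$ and put $e_i:=c_i-c_{i_0}$ for $i\in J\setminus\{i_0\}$. Then $\zeta=-c_{i_0}-\sum_i\mu_ie_i$ and $\ps{e_i}{\zeta}=b_{i_0}-b_i$. This linear system for $\mu$ has an invertible Gram matrix. By Cramer's rule, $\zeta(t)=\zeta_J(t)$, where $\zeta_J$ is a rational curve that depends only on $J$. There are finitely many such curves. Each of them is zero or has norm comparable to an integer power of $t$, which proves the alternative. When all the $b_i$ vanish, $-\zeta(t)$ is the projection of $0$ onto the convex hull of the $c_i(t)$.
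\end{proof}

Describing $K$ by linear inequalities, we may assume in the rest of this subsection that $K=\R^d_-$. Choose $R>0$ with $\sum_i\lambda_i(t)\leq R$ for all small $t$. Put $\varphi_0:=0$ and $\varphi_i:=RF_i$ for $1\leq i\leq d$. The weights $\mu_i:=\lambda_i(t)/R$ and $\mu_0:=1-\sum_{i\geq1}\mu_i$ are nonnegative, and they are carried by indices at which $\max_i\varphi_i(t,y(t))=0$ is attained.

Let $P$ be a polynomial with $P(0)=y(0)$, and put $z(t):=y(t)-P(t)$. We define
$$b_i(t):=\varphi_i(t,P(t)),\qquad c_i(t):=\nabla_x\varphi_i(t,P(t))+A(t,P(t)),$$
$$q_i(t,x):=\varphi_i(t,P(t)+x)-b_i(t)-\ps{\nabla_x\varphi_i(t,P(t))}{x},$$
$$\Phi_t(x):=\max_{0\leq i\leq d}\big(b_i(t)+\ps{c_i(t)}{x}+q_i(t,x)\big),\qquad A_t(x):=A(t,P(t)+x)-A(t,P(t)).$$
For small $t$ and $x$, we have $0\leq q_i(t,x)\lesssim\nr{x}^2$ and $\nr{\nabla_xq_i(t,x)}\lesssim\nr{x}$. Lemma~\ref{lemkkt} now reads
\begin{equation}\label{eqpen}
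-A_t(z(t))=\sum_i\mu_i\big(c_i(t)+\nabla_xq_i(t,z(t))\big)\in\partial\Phi_t(z(t)).
\end{equation}

\begin{lemma}\label{lemgain}
Let $j\geq0$ be an integer and let $0<\delta\leq1$. Assume that $z(t)=o(t^j)$ and that, for some polynomials $\hat b_i$ and $\hat c_i$,
$$b_i(t)-\hat b_i(t)=O(t^{2j+\delta}),\qquad c_i(t)-\hat c_i(t)=O(t^{j+\delta}).$$
Put $\hat\psi_t(x):=\max_i(\hat b_i(t)+\ps{\hat c_i(t)}{x})$ and $\hat z(t):=\prox_{\hat\psi_t}(0)$. Then $\hat z(t)=O(t^{j+1})$ and $z(t)=O(t^{j+\delta})$.
\end{lemma}

\begin{proof}
We omit the argument $t$. Firstly, we estimate $\hat z$. At the point $z$, each term in the maximum defining $\Phi_t$ differs by $o(t^{2j})$ from the corresponding term of $\hat\psi_t$. By \eqref{eqpen} we also have $\sum_i\mu_i\hat c_i=o(t^j)$. Hence
$$\hat\psi_t(\hat z)\geq\sum_i\mu_i\big(\hat b_i+\ps{\hat c_i}{\hat z}\big)\geq\hat\psi_t(z)-o(t^{2j})-o(t^j)\nr{\hat z}.$$
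Together with $\hat\psi_t(\hat z)+\frac12\nr{\hat z}^2\leq\hat\psi_t(z)+\frac12\nr{z}^2$, this gives $\hat z=o(t^j)$. Lemma~\ref{lemgap} improves the estimate to $\hat z=O(t^{j+1})$.

\medskip

Secondly, we consider $\psi_t(x):=\max_i(b_i+\ps{\hat c_i}{x})$, which has the exact constants and the polynomial slopes. Choose $M$ such that $\nr{\hat z}\leq Mt^{j+1}$ and $|\psi_t-\hat\psi_t|\leq Mt^{2j+\delta}$. Each subdifferential of $\psi_t$ is the convex hull of a subfamily of the $\hat c_i$. Applying Lemma~\ref{lemgap} to all subfamilies, and enlarging $M$, we find $\kappa>0$ such that, for all small $t$ and all $x$,
\begin{equation}\label{eqgap}
\dist(0,\partial\psi_t(x))<\kappa t^j\quad\Longrightarrow\quad\dist(0,\partial\psi_t(x))\leq Mt^{j+1}.
\end{equation}
Let $\omega:=Nt^\delta$, where $N$ is a constant to be chosen. Put $\bar z:=\prox_{\omega\psi_t}(0)$ and $\sigma:=\nr{\bar z}/\omega$. Since $-\hat z\in\partial\hat\psi_t(\hat z)$,
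$$\frac{\nr{\bar z}^2-\nr{\hat z}^2}{2\omega}\leq\psi_t(\hat z)-\psi_t(\bar z)\leq2Mt^{2j+\delta}+\nr{\hat z}\nr{\bar z}.$$
We multiply by $2/\omega$ and use $2\nr{\hat z}\sigma\leq\frac12\sigma^2+2\nr{\hat z}^2$. For $t\leq1$ this gives
$$\sigma^2\leq2\Big(\frac{M^2}{N^2}+\frac{4M}N+2M^2t^2\Big)t^{2j}.$$
Fix $N$ so large that $\sigma<\kappa t^j$ for small $t$. Then $\bar z=O(t^{j+\delta})$. Since $-\bar z/\omega\in\partial\psi_t(\bar z)$, \eqref{eqgap} shows that $\psi_t$ has a subgradient of norm at most $Mt^{j+1}$ at $\bar z$.

\medskip

Thirdly, put $\rho:=t^{j+\delta}$. We have $\Phi_t(\bar z)\leq\psi_t(\bar z)+O(\rho^2)$. From $q_i\geq0$ and the small subgradient just found,
$$\Phi_t(z)\geq\psi_t(z)-O(\rho\nr{z})\geq\psi_t(\bar z)-O(\rho\nr{z}+\rho^2).$$
Testing \eqref{eqpen} with $\bar z$, we get
$$\alpha\nr{z}^2\leq\ps{A_t(z)}{z}\leq\ps{A_t(z)}{\bar z}+\Phi_t(\bar z)-\Phi_t(z)\lesssim\rho\nr{z}+\rho^2,$$
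and therefore $z=O(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmpoly}]
We prove (i) by induction on $k$. There is a polynomial $P$ of degree at most $k-1$ such that $z(t)=y(t)-P(t)=o(t^{k-1})$; for $k=1$ this is Lemma~\ref{lemkkt}. Let $\hat b_i$ and $\hat c_i$ be the Taylor polynomials of $b_i$ and $c_i$ of degrees $2k$ and $k$. By Lemma~\ref{lemgain}, with $j=k-1$ and $\delta=1$, both $w(t):=z(t)/t^k$ and $\hat u(t):=\hat z(t)/t^k$ are bounded. We have to show that $w(t)$ converges.

Let $V$ be the finite-dimensional span of the coefficients of the $\hat c_i$, and let $\Pi$ be the orthogonal projection onto $V$. Note that $\hat u(t)\in V$. Put $m(t):=t^{-2k}\big(\hat\psi_t(\hat z)+\frac12\nr{\hat z}^2\big)$ and, for $(u,s)\in V\times\R^{d+1}$,
$$\Theta_t(u,s):=\max_i\big(t^{-2k}\hat b_i(t)+t^{-k}\ps{\hat c_i(t)}{u}+s_i\big)-m(t).$$
This family is semialgebraic, so it epi-converges to some $\Theta$ (see Section~\ref{secbasics}). Each $\Theta_t$ is nondecreasing in $s$ and $1$-Lipschitz in $s$ for the maximum norm. Moreover
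\begin{equation}\label{eqproper}
\Theta_t(u,s)\geq-\tfrac12\nr{u}^2-\nr{s}_\infty,\qquad\Theta_t(\hat u(t),s)\leq\nr{s}_\infty.
\end{equation}
Let $Q_i(w):=\frac12\ps{\nabla^2_{xx}\varphi_i(0,y(0))w}{w}$, a continuous convex function. By Taylor's formula, uniformly for bounded $w$,
$$g_t(w):=t^{-2k}\Phi_t(t^kw)-m(t)=\Theta_t(\Pi w,Q(w))+o(1).$$

We claim that the convex functions $g_t$ M-converge to $g(w):=\Theta(\Pi w,Q(w))$. If $w_t\rightharpoonup w$, then $\Pi w_t\to\Pi w$ and $Q_i(w_t)\geq Q_i(w)-o(1)$. Thus $g_t(w_t)\geq\Theta_t(\Pi w_t,Q(w))-o(1)$, which gives the lower inequality. If $(u_t,s_t)\to(\Pi w,Q(w))$ realizes the upper inequality for $\Theta$, then $w_t:=w+u_t-\Pi w$ realizes it for $g$, because $Q(w_t)-s_t\to0$. This proves the claim. By \eqref{eqproper} and the boundedness of $\hat u(t)$, the function $g$ is proper.

We conclude by the classical argument of Mosco \cite{Mo}. Let $L:=\nabla_xA(0,y(0))$ and $w_0:=\prox_{L,g}(0)$. Choose $w_t'\to w_0$ with $\limsup g_t(w_t')\leq g(w_0)$. Since $t^{-k}A_t(z(t))=Lw(t)+o(1)$, \eqref{eqpen} gives
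$$\ps{Lw(t)}{w(t)-w_t'}\leq g_t(w_t')-g_t(w(t))+o(1).$$
Along any sequence $t\to0$ with $w(t)\rightharpoonup w^*$, it follows that
$$\alpha\limsup\nr{w(t)-w_0}^2\leq g(w_0)-g(w^*)-\ps{Lw_0}{w^*-w_0}\leq0.$$
Hence $y(t)=P(t)+t^kw_0+o(t^k)$, which proves (i).

For (ii), take the polynomial given by (i). The functions $b_i$ are then of class $C^{2k,\delta}$. The functions $c_i$ are of class $C^{k,\delta}$, since $2k-1\geq k$. Lemma~\ref{lemgain} with $j=k$ concludes the proof.
\end{proof}

\subsection{Nonpolyhedral cones}
The remaining lower bounds all come from the following configuration.

\begin{definition}[Escaping slice]
Let $\Li$ be a linear subspace of $\E$, and let $\ell$ and $\tau$ be linear forms on $\Li$. Assume that $\ell\geq0$ on $\Li\cap K$ and that $\ker\tau$ contains a point $k_0\in\inte K$. We call $D:=\{X\in\Li\cap K\mid\tau(X)=1\}$ an \emph{escaping slice} if $\inf_D\ell=0$ and this infimum is not attained. It has \emph{exponent} $\beta>0$ if, for some constants $c,M>0$:
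\begin{enumerate}
\item[(i)] $\ell(X)\geq c\nr{X}^{-\beta}$ for all $X\in D$;
\item[(ii)] for each $R\geq1$, some $X\in D$ satisfies $\nr{X}\leq MR$ and $\ell(X)\leq MR^{-\beta}$.
\end{enumerate}
\end{definition}

Given an escaping slice, fix $d\in\Li$ with $\tau(d)=1$. For $r\geq0$, put
$$V(r):=\min\Big\{\tfrac12\nr{x}^2+\ell(x+rd)\ \Big|\ x\in\ker\tau,\ x+rd\in K\Big\}\geq0,$$
and denote the minimizer by $x_d(r)$. In particular $x_d(0)=0$.

\begin{lemma}\label{lemslice}
With the above notation, the following assertions hold.
\begin{enumerate}
\item[{\rm(i)}] As $r\to0$, $V(r)=o(r)$ and $\nr{x_d(r)}/r\to+\infty$. If the slice has exponent $\beta$, then $\nr{x_d(r)}\asymp r^{(1+\beta)/(2+\beta)}$.
\item[{\rm(ii)}] Let $-d\in K$. There is a projection problem in $\Hi=\R\times\ker\tau$, with $F(s,x):=x+s^2d$, such that $y$ is differentiable at $0$ and
$$\nr{y(t)-y(0)-ty'(0)}\geq\nr{x_d(r(t))},\qquad\text{where } r(t)\asymp t^2.$$
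\end{enumerate}
\end{lemma}

\begin{proof}
For $X\in D$, the point $r(X-d)$ is feasible, so
\begin{equation}\label{eqV}
V(r)\leq\tfrac12r^2\nr{X-d}^2+r\ell(X).
\end{equation}
Thus $V(r)=o(r)$. The point $X(r):=d+x_d(r)/r$ belongs to $D$ and satisfies $\ell(X(r))\leq V(r)/r\to0$. Since $D$ is closed and the infimum is not attained, $\nr{X(r)}\to+\infty$.

If the slice has exponent $\beta$, take $R:=r^{-1/(2+\beta)}$. Then \eqref{eqV} gives $V(r)\lesssim r^2R^2=rR^{-\beta}$. Hence $\nr{x_d(r)}\lesssim rR$ and $\ell(X(r))\lesssim R^{-\beta}$. The second estimate forces $\nr{X(r)}\gtrsim R$, so $\nr{x_d(r)}\asymp rR$. This proves (i).

In (ii), the condition $-d\in K$ gives (H2), and $(0,k_0)$ is a Slater point. Let $a\in\ker\tau$ represent the restriction of $\ell$ to $\ker\tau$, and let $y(t)$ be the projection of $(t,-a)$ onto $C$. Minimizing first in $x$, we find that $y(t)=(s,x_d(s^2))$, where $s=s(t)$ minimizes
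$$\tfrac12(s-t)^2+ms^2+V(s^2),\qquad m:=-\ell(d)\geq0.$$
Comparison with $s_t:=t/(1+2m)$ gives $\frac12(1+2m)(s-s_t)^2\leq V(s_t^2)=o(t^2)$. Thus $s=s_t+o(t)$, and $\nr{x_d(s^2)}^2\leq2V(s^2)=o(t^2)$. We obtain $y(0)=0$ and $y'(0)=(1/(1+2m),0)$, and the assertion follows with $r(t):=s(t)^2$.
\end{proof}

\begin{theorem}\label{thmnonpoly}
If $K$ is not polyhedral, then there is a projection problem with $F$ quadratic such that $y$ is differentiable at $0$ and
$$\nr{y(t)-y(0)-ty'(0)}/t^2\to+\infty.$$
Consequently, \eqref{eqAB} holds with remainder $O(t^2)$ for all $C^\infty$ data satisfying {\rm(H1)--(H4)} if and only if $K$ is polyhedral.
\end{theorem}

\begin{proof}
Let $T$ be given by Mirkil's theorem, let $e\in\overline{T(K)}\setminus T(K)$ and let $k_0\in\inte K$. Some nonzero linear form is nonnegative on the convex cone $T(K)$ and vanishes at its boundary point $e\neq0$. This form is positive at the interior point $Tk_0$, so $(e,Tk_0)$ is a basis of $\R^2$. Define $\tau$ and $\ell$ on $\Li:=\E$ by $TX=\tau(X)e+\ell(X)Tk_0$. Then $\tau(k_0)=0$ and $\ell\geq0$ on $K$. The vector $e+\varepsilon Tk_0$ belongs to $T(K)$ for all $\varepsilon>0$ but not for $\varepsilon=0$. We thus have an escaping slice.

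For $X\in D$ and large $N$, the vector $d:=X-Nk_0$ satisfies $\tau(d)=1$ and $-d\in K$. Lemma~\ref{lemslice} gives the first assertion. The second one then follows from Theorem~\ref{thmpoly}.
\end{proof}

\subsection{The optimal exponent for semidefinite cones}

\begin{theorem}\label{thmsdplow}
Let $n\geq2$ and $K=\Sy^n_-$. There is a projection problem with $F$ quadratic such that $y$ is differentiable at $0$ and
$$\nr{y(t)-y(0)-ty'(0)}\gtrsim t^{p_n}.$$
Its feasible set is also defined by an affine matrix inequality of size $n+1$.
\end{theorem}

\begin{proof}
Put $q:=n-1$. For real numbers $z,x_0,\dots,x_q$, let
$$U:=\begin{pmatrix}z&b^\top\\ b&\operatorname{diag}(x_1,\dots,x_q)\end{pmatrix},$$
where $b\in\R^q$ is given by $b_i:=x_{i-1}$, except that $b_2:=x_0+x_1$ when $q\geq2$. Let $\Li$ be the space of these matrices, and put $\ell(-U):=z$ and $\tau(-U):=x_0$. The choice $z=n$, $x_0=0$, $x_1=\dots=x_q=1$ makes $U$ positive definite and provides $k_0=-U$.

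Let $\beta:=1/(2^q-1)$. If $U\succeq0$ and $x_0=1$, then $zx_i\geq b_i^2\geq x_{i-1}^2$ for $1\leq i\leq q$. Thus $z>0$ and $x_i/z\geq(x_{i-1}/z)^2$. It follows that $x_q\geq z^{1-2^q}$, and so $z\geq\nr{U}^{-\beta}$.

Conversely, for $R\geq1$, put $\zeta:=R^{-\beta}$, $x_i:=\zeta^{1-2^i}$ and $z:=4q\zeta$. Then $1=x_0\leq\dots\leq x_q=R$ and
$$\sum_{i=1}^q\frac{b_i^2}{x_i}\leq4\sum_{i=1}^q\frac{x_{i-1}^2}{x_i}=z.$$
Hence $U\succeq0$ and $\nr{U}=O(R)$. We have found an escaping slice of exponent $\beta$, and $2(1+\beta)/(2+\beta)=p_n$.

Let $e:=(1,-1,0,\dots,0)^\top\in\R^n$ and $d:=ee^\top$. Then $d=-U$ for $z=-1$, $x_0=1$, $x_1=-1$ and $x_i=0$ for $i\geq2$. So $\tau(d)=1$ and $-d\in K$, and Lemma~\ref{lemslice} gives the lower bound. Finally, by a Schur complement,
$$x+s^2ee^\top\preceq0\quad\Longleftrightarrow\quad\begin{pmatrix}x&se\\ se^\top&-1\end{pmatrix}\preceq0,$$
which proves the last assertion.
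\end{proof}

We now prove that no example is worse. For $\nr{h}\leq1$, let $y_h(t)$ be the solution obtained when $A(t,x)$ is replaced by $A(t,x)-th$.

\begin{theorem}\label{thmsdp}
Let $K=\Sy^N_-$ and assume {\rm(H4)}. Let $A$ be of class $C^{1,1}$ and $F$ of class $C^{2,1}$. Assume that $\dim\ker F(0,y(0))\leq n$, where $n\geq2$. Then $y_h$ is differentiable at $0$ and, uniformly for $\nr{h}\leq1$,
$$y_h(t)=y(0)+ty_h'(0)+O(t^{p_n}).$$
\end{theorem}

\begin{proof}
We may assume that $y(0)=0$. Since $\nr{y_h(t)-y(t)}\leq t/\alpha$, the conclusions of Lemma~\ref{lemkkt} hold uniformly in $h$. All the constants below are independent of $h$, and we write $y$ for $y_h(t)$. Put
$$B(w):=\nabla_tA(0,0)-h+\nabla_xA(0,0)w.$$
If $F(0,0)\prec0$, then $A(t,y)=th$ for small $t$. Hence $y=O(t)$ and $B(y/t)=O(t)$, so the remainder is $O(t^2)$. We exclude this case from now on.

\medskip

\emph{Step 1: reduction to $F(0,0)=0$ and $N=n$.} Write $F$ in blocks along $\ker F(0,0)$ and its orthogonal complement. Near $(0,0)$ we have $F_{22}\prec0$, so $F\preceq0$ is equivalent to $\tilde F:=F_{11}-F_{12}F_{22}^{-1}F_{21}\preceq0$. The map $\tilde F$ is of class $C^{2,1}$, vanishes at $(0,0)$ and satisfies (H4). It satisfies (H2) near $(0,0)$, because
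$$u^\top\tilde Fu=\max_{u'}\ (u,u')^\top F\,(u,u').$$
A small positive multiple of $\hat x$, still denoted by $\hat x$, is a Slater point for $\tilde F$. If the size of $\tilde F$ is less than $n$, we append copies of one of its diagonal entries along the diagonal. The multiplier part of Lemma~\ref{lemkkt} and the rest of the proof are local, so we may replace $F$ by the resulting map.

\medskip

\emph{Step 2: rescaled optimality conditions.} Put $G:=\nabla_xF(0,0)$, $v:=-A(0,0)$ and $Q(w):=\frac12D^2F(0,0)((1,w),(1,w))$. For $\mu\succeq0$, the function $\ps{\mu}{Q(\cdot)}$ is convex. Define
$$\Lambda:=\{\mu\succeq0\mid G^*\mu=v\},\qquad W:=\{w\in\Hi\mid Gw\preceq0,\ \ps{v}{w}=0\}.$$
The set $\Lambda$ is nonempty. It is compact because $G\hat x\preceq F(0,\hat x)\prec0$.

Let $\lambda$ be the multiplier at time $t$, and let $\mu\in\Lambda$. By (H4), $F(t,0)=O(t^2)$. Convexity and complementarity give
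$$\ps{A(t,y)-th}{y}=-\ps{\lambda}{\nabla_xF(t,y)y}\leq\ps{\lambda}{F(t,0)}\lesssim t^2,$$
$$\ps{th-A(t,0)}{y}=\ps{\mu}{\nabla_xF(t,0)y}+O(t\nr{y})\leq-\ps{\mu}{F(t,0)}+O(t\nr{y}).$$
Adding these inequalities yields $\alpha\nr{y}^2\lesssim t^2+t\nr{y}$. Hence $w:=y/t$ is bounded.

Put $X:=-F(t,y)/t\succeq0$ and $\eta:=(G^*\lambda-v)/t$. By Taylor's formula,
\begin{equation}\label{eqresc}
X=-Gw-tQ(w)+O(t^2),\quad\ \ps{\lambda}{X}=0,\quad\ B(w)+Q'(w)^*\lambda+\eta=O(t).
\end{equation}
In particular $\eta$ is bounded. Moreover $\eta\in W^\circ$, since $t\ps{\eta}{u}=\ps{\lambda}{Gu}\leq0$ for $u\in W$.

As in \cite[Section~5.3]{AB}, the candidate derivative is $w_0:=\prox_{B,\varphi}(0)$, where $\varphi$ equals $\max_{\mu\in\Lambda}\ps{\mu}{Q(\cdot)}$ on $W$ and $+\infty$ elsewhere. This maximum is a continuous convex function on $\Hi$. By the sum and maximum rules, there are a maximizer $\lambda_0$ of $\ps{\cdot}{Q(w_0)}$ over $\Lambda$ and a vector $\eta_0\in W^\circ$ such that
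\begin{equation}\label{eqlim}
B(w_0)+Q'(w_0)^*\lambda_0+\eta_0=0,\qquad\ps{\eta_0}{w_0}=0.
\end{equation}
Both $w_0$ and $\eta_0$ are bounded uniformly in $h$. With $\theta:=2^{1-n}\leq\frac12$, our aim is to prove that
$$\nr{w-w_0}\lesssim t^{\theta/(2-\theta)}=t^{p_n-1}.$$

\emph{Step 3: a basic inequality.} Put $\nu:=\ps{\lambda_0}{X}/t\geq0$. From $t\ps{\eta}{w}=\ps{\lambda-\lambda_0}{Gw}$ and \eqref{eqresc}, we get
\begin{equation}\label{eqnu}
\ps{\eta}{w}=\nu-\ps{\lambda-\lambda_0}{Q(w)}+O(t).
\end{equation}
So $\nu$ is bounded, and $\ps{v}{w}=\ps{\lambda_0}{Gw}=O(t)$. By convexity,
$$\ps{Q'(w)^*\lambda-Q'(w_0)^*\lambda_0}{w_0-w}\leq\ps{\lambda-\lambda_0}{Q(w_0)-Q(w)}.$$
We also have $\ps{\eta-\eta_0}{w_0-w}\leq\ps{\eta_0}{w}-\ps{\eta}{w}$. Subtract \eqref{eqlim} from \eqref{eqresc} and take the scalar product with $w-w_0$. With \eqref{eqnu}, this gives
\begin{equation}\label{eqbasic}
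\alpha\nr{w-w_0}^2+\nu\leq\ps{\lambda-\lambda_0}{Q(w_0)}+\ps{\eta_0}{w}+O(t).
\end{equation}
Put $d_\Lambda:=\dist(\lambda,\Lambda)$ and $d_W:=\dist(w,W)$. Since $\lambda_0$ is a maximizer and $\eta_0\in W^\circ$, we deduce that
\begin{equation}\label{eqsqrt}
\nr{w-w_0}^2\lesssim d_\Lambda+d_W+t.
\end{equation}

\emph{Step 4: two ranks.} Let $\M_1:=\{\mu\in\Sy^n\mid G^*\mu=v\}$ and $\M_2:=G(\{v\}^\perp)$. Then
$$\Lambda=\M_1\cap\Sy^n_+,\qquad Z:=-G(W)=\M_2\cap\Sy^n_+.$$
The operator $G$ has finite rank and $\ker G\subset W$. Therefore
\begin{equation}\label{eqres}
\dist(\lambda,\M_1)\lesssim t,\qquad\dist(X,\M_2)\lesssim t,\qquad d_W\lesssim\dist(-Gw,Z)\lesssim\dist(X,Z)+t.
\end{equation}
Choose $\mu_*\in\Lambda$ of maximal rank $r_1$. Choose $Y=-Gw_*\in Z$ of maximal rank $r_2$, with $w_*\in W$ orthogonal to $\ker G$. The form $\ps{Y}{\cdot}$ vanishes on $\M_1$, and $\ps{\mu_*}{\cdot}$ vanishes on $\M_2$. In particular $\ps{Y}{\lambda}\lesssim t$ and $\ps{\mu_*}{X}\lesssim t$. We apply Lemma~\ref{lemsturm} in three cases.
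\begin{itemize}
\item If $r_1+r_2\geq3$, the pairs $(\M_1,Y)$ and $(\M_2,\mu_*)$ give $d_\Lambda+d_W\lesssim t^{2^{r_1+r_2-n-1}}\leq t^{2\theta}$.
\item If $r_1=0$, then $\Lambda=\{0\}$ and $v=0$. So $\hat x\in W$ and $r_2=n$. Both error bounds are linear, and $d_\Lambda+d_W\lesssim t$.
\item If $r_2=0$, then $Z=\{0\}$. A nonzero $Y'\succeq0$ with $\ps{Y'}{\cdot}=0$ on $\M_1$ would be of the form $-Gu$ with $\ps{v}{u}=0$, and would thus belong to $Z$. By separation, $r_1=n$. Again $d_\Lambda+d_W\lesssim t$.
\end{itemize}
In each of these cases \eqref{eqsqrt} yields $\nr{w-w_0}\lesssim t^\theta$, which is enough.

\medskip

\emph{Step 5: the case $r_1=r_2=1$.} Here \eqref{eqsqrt} only gives $t^{\theta/2}$, and a finer argument is needed. A convex set of positive semidefinite matrices of rank at most one lies on a ray. Also $v\neq0$, since otherwise $G\hat x\prec0$ would force $\Lambda=\{0\}$. Thus
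$$\Lambda=\{\lambda_0\},\qquad W=\ker G+\R_+w_*.$$
Write $\bar w:=\proj_W(w)=u+sw_*$, with $u\in\ker G$ and $s\geq0$. Put $\sigma:=-\ps{\eta}{w_*}\geq0$. The numbers $s$ and $\sigma$ are bounded, $\eta$ is orthogonal to $\ker G$, and $\ps{Y}{\lambda}=t\sigma$.

Lemma~\ref{lemsturm}, applied to $(\M_1,Y)$, gives
$$d_\Lambda\lesssim t^{2\theta}+(t\sigma)^\theta.$$
Applied to $(\M_2,0)$ on the unit sphere, it gives $\dist(X,Z)\lesssim t^\theta\nr{X}^{1-\theta}$ by homogeneity. Since $\nr{X}\lesssim s+d_W+t$, \eqref{eqres} and Young's inequality yield
$$d_W\lesssim t^\theta s^{1-\theta}+t\lesssim(ts)^\theta+t.$$
By \eqref{eqnu} and $\nu\geq0$, it follows that
$$s\sigma=-\ps{\eta}{\bar w}\lesssim d_\Lambda+d_W+t\lesssim t^{2\theta}+t^\theta\max(s,\sigma)^\theta.$$
If the first term on the right dominates, then $\min(s,\sigma)\lesssim t^\theta$. Otherwise
$$\min(s,\sigma)^{2-\theta}\leq\min(s,\sigma)\max(s,\sigma)^{1-\theta}\lesssim t^\theta.$$
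In both cases $\min(s,\sigma)\lesssim t^{\theta/(2-\theta)}$.

Define $(w',\eta'):=(u,\eta)$ if $s\leq\sigma$, and $(w',\eta'):=(\bar w,\eta+\sigma w_*/\nr{w_*}^2)$ otherwise. Then $w'\in W$, the vector $\eta'$ is normal to $W$ at $w'$, and $\nr{w'-w}+\nr{\eta'-\eta}\lesssim\min(s,\sigma)+d_W$. The affine operator $S:=B+Q'(\cdot)^*\lambda_0$ is $\alpha$-strongly monotone. By \eqref{eqlim} and the monotonicity of the normal cone, $\alpha\nr{w'-w_0}\leq\nr{S(w')+\eta'}$. With \eqref{eqresc} we obtain
\begin{equation}\label{eqfinal}
\nr{w-w_0}\lesssim\min(s,\sigma)+d_W+\nr{Q'(w)}\,d_\Lambda+t.
\end{equation}
Since $d_\Lambda+d_W\lesssim t^\theta$, the right-hand side is $O(t^{\theta/(2-\theta)})$, as required.
\end{proof}

\section{Applications to metric projections}\label{secappl}

\subsection{The exact order for spectrahedra}
A \emph{spectrahedron of size $N$} is a set $\{x\in\Hi\mid F(x)\preceq0\}$, where $F:\Hi\to\Sy^N$ is continuous and affine. For these sets one dimension is gained with respect to Theorem~\ref{thmsdp}, and Slater's condition is not needed.

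\begin{theorem}\label{thmspec}
Let $n\geq2$ and let $C$ be a nonempty spectrahedron of size $n+1$. For each $x\in\Hi$, as $h\to0$,
$$\proj_C(x+h)=\proj_C(x)+\proj_C'(x;h)+O(\nr{h}^{p_n}),$$
where $\proj_C'(x;h)$ is the directional derivative. For every $n\geq2$, the exponent $p_n$ is optimal.
\end{theorem}

\begin{proof}
Optimality is Theorem~\ref{thmsdplow}. For the upper bound, we first reduce to Slater's condition. Choose $\hat x\in C$ such that $F(\hat x)$ has maximal rank. By convexity, $F(x')$ vanishes on $\ker F(\hat x)$ for all $x'\in C$. Let $\Hi'$ be the closed affine subspace of all points $x'$ with this property. Then $\proj_C=\proj_C\circ\proj_{\Hi'}$, so we may work in $\Hi'$. There we replace the zero block of $F$ by $-I$. This leaves $C$ unchanged and makes $\hat x$ a Slater point.

Take $A(t,x'):=x'-x$, so that $y_h(t)=\proj_C(x+th)$. If $F(\proj_C(x))\neq0$, its kernel has dimension at most $n$, and Theorem~\ref{thmsdp} applies.

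Assume that $F(\proj_C(x))=0$. We use the notation of Steps 2 to 5 above, with matrices of size $n+1$. Thus $\theta=2^{-n}$, and we must prove that $\nr{w-w_0}\lesssim t^\beta$, where $\beta:=\theta/(1-\theta)=p_n-1$. Now $Q=0$, and the error terms in \eqref{eqresc}, \eqref{eqnu} and \eqref{eqbasic} vanish. In particular $X=-Gw$ and $\ps{v}{w}=-t\nu$. Hence
\begin{equation}\label{eqcone}
\nr{w-w_0}^2+\nu\lesssim d_W\lesssim\dist(X,Z),\qquad\dist(X,\M_2)\lesssim t\nu.
\end{equation}

If $r_1=0$ or $r_2=0$, the error bound for $Z$ is linear. Then $d_W\lesssim t\nu$, and \eqref{eqcone} gives $w=w_0$ for small $t$.

If $r_1+r_2\geq3$, Lemma~\ref{lemsturm} gives $d_W\lesssim(t\nu)^{2\theta}$. By \eqref{eqcone}, first $\nu$ and then $\nr{w-w_0}^2$ are $O(t^{2\theta/(1-2\theta)})$. This suffices, since $\theta/(1-2\theta)\geq\beta$.

If $r_1=r_2=1$, we have $d_W\lesssim(t\nu)^\theta\nr{X}^{1-\theta}$. By \eqref{eqcone}, first $\nu$ and then $d_W$ are $O(t^\beta\nr{X})$. Since $\nr{X}\lesssim s+d_W$, we get $d_W\lesssim t^\beta s$. Since $\ps{\eta}{w}=\nu\geq0$, we also have $s\sigma=-\ps{\eta}{\bar w}\lesssim d_W\lesssim t^\beta s$. Thus $\min(s,\sigma)\lesssim t^\beta$, and \eqref{eqfinal} concludes the proof.
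\end{proof}

\subsection{Illustration with the exponential cone}
For other cones in common use, the term $o(t)$ cannot be replaced by any higher power of $t$.

\begin{example}\label{exexp}
Let $K$ be the closure of $\{(a,b,c)\in\R^3\mid b>0,\ c\geq be^{a/b}\}$. The choices $\tau:=a$, $\ell:=b$ and $k_0:=(0,1,2)$ define an escaping slice. Take $d$ with $\tau(d)=1$ and $-d\in K$, as in the proof of Theorem~\ref{thmnonpoly}.

Fix $0<\gamma<\frac12$, put $b_r:=1/(\gamma\ln(1/r))$, and use $X=(1,b_r,b_rr^{-\gamma})$ in \eqref{eqV}. We get $V(r)/r\leq(1+o(1))b_r$, which bounds the second coordinate of $X(r)=d+x_d(r)/r\in D$. Since $b\mapsto be^{1/b}$ decreases on $(0,1)$, the third coordinate of $X(r)$ is at least $r^{-\gamma+o(1)}$. Hence $\nr{x_d(r)}\geq r^{1-\gamma+o(1)}$. As $\gamma<\frac12$ is arbitrary, the projection problem of Lemma~\ref{lemslice}, which is set in $\R^3$, satisfies \eqref{eqAB} and
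$$\forall\varepsilon>0,\qquad\nr{y(t)-y(0)-ty'(0)}/t^{1+\varepsilon}\to+\infty.$$
\end{example}

\section{Additional comments}\label{seccomments}

\subsection{Comments on Assumption (H4)}
Theorem~\ref{thmpoly} does not use (H4). For every nonpolyhedral cone, this assumption matters already at first order.

\begin{proposition}\label{propH4}
\begin{enumerate}
\item[{\rm(i)}] The solution $y$ is differentiable at $0$ for all data satisfying {\rm(H1)--(H3)} if and only if $K$ is polyhedral. The counterexamples can be chosen with $A$ and $F$ affine and with $y(0)\in C(t)$ for all $t$.
\item[{\rm(ii)}] Let $K=\Sy^n_-$ with $n\geq2$, let $A$ be of class $C^{1,1}$ and $F$ of class $C^{2,1}$. Then $y(t)-y(0)=O(t^{p_n/2})$, and the exponent $p_n/2=2^{n-1}/(2^n-1)$ is optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
The polyhedral case of (i) is Theorem~\ref{thmpoly} with $k=1$. Given an escaping slice, take $d\in D$, $\Hi:=\ker\tau$, $F(t,x):=x+td$ and $A(t,x):=x+a$, where $a$ represents $\ell$ on $\ker\tau$. Then $y(t)=x_d(t)$ and $y(0)=0\in C(t)$. Lemma~\ref{lemslice}(i), applied to the slices found in Theorems~\ref{thmnonpoly} and \ref{thmsdplow}, gives both lower bounds.

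For the upper bound in (ii), apply Theorem~\ref{thmsdp} to $A(t^2,x)$ and $F(t^2,x)$, with $h=0$. In its proof, $B$ is then linear and $Q$ has no linear part. So $0$ minimizes $\varphi$ and $w_0=0$; the derivative also vanishes when the constraint is inactive. Hence $y(t^2)-y(0)=O(t^{p_n})$.
\end{proof}

\subsection{Comments on the scope of the results}
All our upper bounds are expansions at a given point, and their constants depend on that point. Theorem~\ref{thmpoly} does not assert that $y$ is of class $C^k$ on an interval. Likewise, Theorem~\ref{thmspec} concerns the remainder of the directional expansion. Semismoothness of order $p$ implies a remainder $O(\nr{h}^{1+p})$, so our example rules out every order $p>1/(2^n-1)$ for spectrahedra of size $n+1$. We do not prove that semismoothness of order $1/(2^n-1)$ holds.

\end{document}
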